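# The tangent cone condition characterizes the linear error rate in canonical DC programming for almost every objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for the Canonical DC problem stop when a nonconvex optimality test is passed within a tolerance ε. Bigi, Frangioni and Zhang proved that the resulting error in the optimal value is O(ε) if, at some optimal solution, the tangent cone of the convex constraint is not contained in that of the reverse-constraint set. We fix the two convex sets, with no smoothness, polyhedrality or algebraic assumption, and prove that for almost every admissible linear objective this condition is also necessary. For the same objectives we compute the exact asymptotic constant, and we show that the condition gives Lipschitz continuity on a whole interval of tolerances. The exceptional objectives can have full Hausdorff dimension in $\mathbb R^3$. For regular problems with any admissible objective, an averaged form of the condition is necessary and sufficient if the dimension is at most four or the convex constraint is semialgebraic. It can fail from dimension five on.

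## 1. Introduction

Optimization problems described by differences of convex functions can be brought to the Canonical DC form

$$(CDC)\qquad \gamma^*=\min\{\,dx \mid x\in\Omega\setminus\operatorname{int}C\,\},$$

where $\Omega,C\subseteq\mathbb R^n$ are closed convex sets and $dx$ is a scalar product [16]. Throughout the paper

$$0\in\Omega\cap\operatorname{int}C,\qquad \Omega\not\subseteq C. \tag{1}$$

We call $d$ *admissible* if $dx>0$ on $\Omega\setminus\operatorname{int}C$ and the sets

$$D(t)=\{\,x\in\Omega\mid dx\le t\,\}$$

are bounded. This is the setting of [3], except that we leave out the case $\Omega\subseteq C$, in which the optimality test accepts every value. The admissible objectives form an open convex cone $\mathcal D$.

The outer approximation algorithms of [4] accept a feasible value $\gamma$ when $D(\gamma)\subseteq(1+\varepsilon)C$. Bigi, Frangioni and Zhang [3] showed that this happens exactly when $\gamma\le\phi(\varepsilon)$, where

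$$\phi(\varepsilon)=\inf\{\,dx\mid x\in\Omega\setminus(1+\varepsilon)C\,\}.$$

Thus $\phi(\varepsilon)-\gamma^*$ measures the error that the stopping criterion allows. The problem is *regular* if $\phi(0)=\gamma^*$. Their main result [3, Theorem 3.7] states that $\phi(\varepsilon)-\phi(0)=O(\varepsilon)$ if some optimal solution $x^*$ satisfies

$$T(\Omega,x^*)\not\subseteq T(C,x^*), \tag{2}$$

where $T$ denotes the tangent cone. Condition (2) implies regularity, and the converse is proved in [3] for polyhedral $C$. For other sets, [3] does not say whether a linear rate requires (2), and it leaves the evaluation of the constant open.

Global and approximate optimality conditions have since been refined, for instance in [9, 19], but these refinements concern which points are optimal rather than the growth of $\phi$. General sensitivity theory bounds the Dini derivatives of a value function by Lagrange multipliers [10]. It gives exact derivatives under further hypotheses, such as convexity, uniqueness of the multipliers, stability of the solutions or second-order conditions [1, 6]. Strong properties of this kind are generic for semialgebraic problems when the constraints are perturbed too [7].

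Here the constraints are fixed and may be nonsmooth, and a generic objective does not remove their degeneracy. For instance, let $\Omega=[0,1]^2$ and let $C$ be the unit disc. Whenever $d_2>d_1>0$, the problem is regular and (2) fails at its only solution $(1,0)$.

We prove that for all $\Omega$ and $C$ satisfying (1) and almost every $d\in\mathcal D$, condition (2) is necessary as well as sufficient, and the tangent cones give the exact constant. Section 2 collects the facts we need on the polar form of the optimality test. Section 3 proves the main result, Theorem 3.4. Section 4 shows that a null set of objectives must be excluded and studies what remains true on it.

## 2. Polar Formulation and Value Functions

By (1), the polar set $C^*=\{w\mid wx\le1\ \ \forall x\in C\}$ is compact. The gauge $g(x)=\max\{wx\mid w\in C^*\}$ satisfies $C=\{g\le1\}$, $\operatorname{int}C=\{g<1\}$ and

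$$\partial g(x)=\{\,w\in C^*\mid wx=g(x)\,\}.$$

Fix $d\in\mathcal D$. The optimality test at level $t>0$ is the problem

$$(OC_t)\qquad \psi(t)=\max\{\,wx-1\mid x\in D(t),\ w\in C^*\,\}.$$

Let $S(t)$ be the set of maximizers of $g$ over $D(t)$. The solutions of $(OC_t)$ are the pairs with $x\in S(t)$ and $w\in\partial g(x)$. By [3, Proposition 3.1], for $\varepsilon\ge0$,

$$\psi(t)\le\varepsilon\iff t\le\phi(\varepsilon). \tag{3}$$

The function $\psi$ is nondecreasing. Since $(s/t)D(t)\subseteq D(s)$ for $0<s<t$, the ratio $(1+\psi(t))/t$ is nonincreasing. Hence $\psi$ is locally Lipschitz on $(0,\infty)$.

Put $\gamma_0=\phi(0)\ge\gamma^*$ and $F=\operatorname{cl}(\Omega\setminus C)$. Then $\psi(\gamma_0)=0$, $\psi(t)>0$ for $t>\gamma_0$, and

$$1\le g(y)\le1+\psi(dy)\le dy/\gamma_0\qquad\forall y\in F. \tag{4}$$

Following Tuy [17], we call the minimizers of $dx$ over $F$ *essential solutions*. They have value $\gamma_0$, and by (4) they belong to $S(\gamma_0)$. In a regular problem they are optimal.

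For $c,\tau>0$ and $\varepsilon=c\tau$, (3) says that $\psi(\gamma_0+\tau)/\tau\le c$ if and only if $(\phi(\varepsilon)-\gamma_0)/\varepsilon\ge1/c$. With $1/0=+\infty$, it follows that

$$\limsup_{\varepsilon\downarrow0}\frac{\phi(\varepsilon)-\phi(0)}{\varepsilon}=\Big(\liminf_{\tau\downarrow0}\frac{\psi(\gamma_0+\tau)}{\tau}\Big)^{-1}, \tag{5}$$

and the same holds with the upper and lower limits exchanged.

To quantify (2), define for $x\in\Omega$

$$\mu(x,w)=\sup\{\,wu\mid u\in T(\Omega,x),\ du\le1\,\},\qquad \kappa(x)=\sup_{w\in\partial g(x)}\mu(x,w).$$

Both quantities are nonnegative. If $g(x)>0$, the cone $T(g(x)C,x)$ consists of the $u$ such that $wu\le0$ for all $w\in\partial g(x)$ [3, Lemma 3.5]. Therefore

$$\kappa(x)>0\iff T(\Omega,x)\not\subseteq T(g(x)C,x). \tag{6}$$

Finally, let $\sigma_w(t)=\max\{wx\mid x\in D(t)\}$, with $\max\emptyset=-\infty$. This function is concave, nondecreasing and finite for $t\ge0$. We write $N$ for the normal cone and $D_+$ for the lower right Dini derivative. The next lemma is standard convex duality.

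**Lemma 2.1:** *Let $t>0$ and let $(x,w)$ solve $(OC_t)$. Then:*

*(i) every supergradient $\lambda$ of $\sigma_w$ at $t$ satisfies $\lambda\ge0$, $\lambda(t-dx)=0$ and $w-\lambda d\in N(\Omega,x)$;*

*(ii) the right derivative of $\sigma_w$ at $t$ is $\mu(x,w)$;*

*(iii) $\kappa(x)\le D_+\psi(t)<+\infty$.*

**Proof:** Monotonicity gives $\lambda\ge0$. For $y\in\Omega$ we have
$$wy\le\sigma_w(dy)\le wx+\lambda(dy-t).$$
The choice $y=x$ gives $\lambda(t-dx)=0$, and (i) follows.

The right derivative $\lambda_+$ is a supergradient, so (i) yields $\mu(x,w)\le\lambda_+$. This proves (ii) if $\lambda_+=0$. Otherwise $dx=t$. Then, for $\tau>0$, the directions $(y-x)/\tau$ with $y\in D(t+\tau)$ show that $\mu(x,w)\ge(\sigma_w(t+\tau)-\sigma_w(t))/\tau$. Letting $\tau\downarrow0$ gives (ii).

For every $v\in\partial g(x)$ we have $\sigma_v\le1+\psi$, with equality at $t$. Thus (ii) implies (iii). □

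## 3. Approximate Optimality for Almost Every Objective

Lemma 2.1(iii), together with (5) and (6), is the sufficiency theorem of [3]. The opposite inequality is harder, because the solutions of $(OC_{\gamma_0+\tau})$ may lie at a distance much larger than $\tau$ from their limit, where the tangent cones give no control.

We obtain it by comparing volumes of sets of subgradients. The idea comes from the Alexandrov–Bakelman–Pucci contact set method, and the first lemma is a localized form of the classical fact that adding a convex function increases the Monge–Ampère measure (see [11]). We denote Lebesgue measure by $|\cdot|$.

**Lemma 3.1:** *Let $f,h:\mathbb R^n\to\mathbb R$ be convex and let $P\subset\mathbb R^n$ be compact. Then*
$$Q=\{\,p+w\mid p\in P,\ y\in\partial f(p),\ w\in\partial h(y)\,\}$$
*is compact and $|Q|\ge|P|$.*

**Proof:** Subdifferentials of finite convex functions are locally bounded and have closed graphs, so $Q$ is compact. By mollification, take smooth convex functions $f_k\to f$ and $h_k\to h$. Adding $\|\cdot\|^2/k$, we may suppose that $f_k$ is strongly convex. Set
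$$G_k(p)=p+\nabla h_k(\nabla f_k(p)).$$
If $p\ne p'$, $y=\nabla f_k(p)$ and $y'=\nabla f_k(p')$, then
$$(G_k(p)-G_k(p'))(y-y')\ge(p-p')(y-y')>0,$$
so $G_k$ is injective. Its Jacobian determinant is $\det(I+H_1H_2)$ with $H_1,H_2$ positive semidefinite. The eigenvalues of $H_1H_2$ are nonnegative, so this determinant is at least 1. Hence $|G_k(P)|\ge|P|$.

If $p_k\to p$, then $\nabla f_k(p_k)$ is bounded and its cluster points lie in $\partial f(p)$ [14, Theorem 24.5]. The same holds for $h_k$ and $h$. Therefore every open set containing $Q$ contains $G_k(P)$ for large $k$, and so has measure at least $|P|$. □

We shall also use the following fact. Let $X$ be nonempty and compact and let $a:X\to\mathbb R$ be continuous. Every maximizer of $qy+a(y)$ over $y\in X$ is a subgradient at $q$ of the convex function $q\mapsto\max_{y\in X}\{qy+a(y)\}$. Hence the maximizer is unique wherever this function is differentiable, which is the case for almost every $q$.

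**Proposition 3.2:** *Let $X\subset\mathbb R^n$ be nonempty and compact and let $h:\mathbb R^n\to[0,\infty)$ be convex. Almost every $d\in\mathbb R^n$ has a unique minimizer $x$ over $X$, with the following property. If $h(x)=0$ and $y_j\to x$ with $y_j\in X\setminus\{x\}$, then*

$$\limsup_{j\to\infty}\frac{h(y_j)}{d(y_j-x)}\le\sup_{y\in X\setminus\{x\}}\frac{h'(x;y-x)}{d(y-x)}. \tag{7}$$

**Proof:** Let $U$ be the set of those $d$ that have a unique minimizer $x(d)$ over $X$. It is a Borel set of full measure, and $x(\cdot)$ is continuous on it. Let $A_0$ be the set of $d\in U$ such that $x=x(d)$ satisfies

(a) $h(x)=0$;

(b) $h'(x;y-x)\le d(y-x)$ for all $y\in X$;

(c) there are points $y\in X$ arbitrarily close to $x$ with $h(y)>d(y-x)$.

The right-hand side of (7) is nonnegative. If (7) fails for $d\in U$, a positive rational $\lambda$ lies strictly between its two sides, and then $\lambda d\in A_0$. It is therefore enough to prove that $A_0$ is null.

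The set $A_0$ is Borel. Indeed, (a) is a closed condition in $U$, and (c) is a countable intersection of open conditions. Condition (b) defines a sublevel set of an upper semicontinuous function, because $h'$ is jointly upper semicontinuous and $X$ is compact.

Suppose that $A_0$ is not null, and choose a compact $A\subseteq A_0$ with $|A|>0$. For $\delta>0$ and $q\in\mathbb R^n$, consider the auxiliary problem

$$\max\{\,qz-(h(z)-\delta)^+\mid z\in X\,\}. \tag{8}$$

We construct two sets of vectors $q$ for which (8) has solutions of different kinds.

*Step 1: solutions with $h=0$.* The set
$$Q=\{\,w-d\mid d\in A,\ w\in\partial h(x(d))\,\}$$
is compact and does not depend on $\delta$. If $q=w-d\in Q$, then $x(d)$ maximizes $qz$ over $X$ by (b), and it minimizes $(h-\delta)^+$ by (a). Thus (8) has a solution at which $h=0$.

*Step 2: solutions with $h>0$.* Define the convex function
$$f_\delta(p)=\max\{\,py+\min\{h(y),\delta\}\mid y\in X\,\}.$$
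Choose a compact $A_\delta\subseteq A$ with $|A_\delta|\ge|A|/2$ such that $f_\delta$ is differentiable at $-d$ for all $d\in A_\delta$. Then $y_\delta(d)=\nabla f_\delta(-d)$ is the maximizer defining $f_\delta(-d)$.

By (a), the points in (c) can be taken with $h(y)<\delta$. Hence $f_\delta(-d)>-dx(d)$, which gives

$$0\le d\big(y_\delta(d)-x(d)\big)<\min\{h(y_\delta(d)),\delta\}. \tag{9}$$

By Lemma 3.1 with $f=f_\delta$ and $P=-A_\delta$, the set
$$Q_\delta=\{\,w-d\mid d\in A_\delta,\ w\in\partial h(y_\delta(d))\,\}$$
is compact and $|Q_\delta|\ge|A|/2$.

Take $q=w-d\in Q_\delta$ and write $y=y_\delta(d)$. Since $\min\{h,\delta\}=h-(h-\delta)^+$, every $z\in X$ satisfies
$$
\begin{aligned}
-dz+h(y)+w(z-y)-(h(z)-\delta)^+&\le-dz+h(z)-(h(z)-\delta)^+\\
&\le-dy+h(y)-(h(y)-\delta)^+ .
\end{aligned}
$$
Therefore $y$ solves (8), and $h(y)>0$ by (9).

*Step 3: comparison.* For $q\in Q\cap Q_\delta$, problem (8) has two distinct solutions. Hence $Q\cap Q_\delta$ is null, and

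$$|Q_\delta\setminus Q|\ge|A|/2\qquad\forall\delta>0. \tag{10}$$

Now let $\delta_k\downarrow0$ and take $w_k-d_k\in Q_{\delta_k}$, with $w_k\in\partial h(y_k)$ and $y_k=y_{\delta_k}(d_k)$. Along a subsequence, $d_k\to d\in A$, $y_k\to y\in X$ and $w_k\to w\in\partial h(y)$. By (9), $y$ minimizes $d$ over $X$. Thus $y=x(d)$ and $w-d\in Q$.

Consequently, every open set $O\supseteq Q$ contains $Q_\delta$ for small $\delta$. Choosing $O$ with $|O\setminus Q|<|A|/2$ contradicts (10). □

We apply this result to small pieces of the polar set. We also need a theorem of Drusvyatskiy and Lewis [8], in the following special case: if $K$ is a nonempty compact convex set, then for almost every $d$ the minimizer $x$ of $d$ over $K$ is unique and $-d$ lies in the relative interior of $N(K,x)$.

**Proposition 3.3:** *For almost every $d\in\mathcal D$ there is a unique essential solution $\bar x$, and it has the following property. If $(y_j,w_j)\in\Omega\times C^*$ satisfy $w_jy_j>1$, $dy_j\to\gamma_0$ and $w_j\to\bar w$, then $y_j\to\bar x$, $\bar w\in\partial g(\bar x)$ and*

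$$\limsup_{j\to\infty}\frac{w_jy_j-1}{dy_j-\gamma_0}\le\mu(\bar x,\bar w). \tag{11}$$

**Proof:** For integers $R$, let $F_R=\{y\in F\mid\|y\|\le R\}$. For each closed ball $B$ with rational centre and radius that meets $C^*$, let
$$h_B(y)=\max\Big\{0,\ \max_{w\in C^*\cap B}wy-1\Big\}.$$
Discard the null sets given by Proposition 3.2 for all pairs $(F_R,h_B)$ with $F_R\neq\emptyset$, and those given by [8] for the corresponding sets $\operatorname{conv}F_R$. There are countably many of them.

Fix a remaining $d\in\mathcal D$, and take $R$ so large that $\|y\|\le R$ on $D(\gamma_0+1)$. The essential solutions are the minimizers of $d$ over $F_R$, so there is exactly one, $\bar x$.

Since $w_jy_j>1$, we have $y_j\in F$, and $dy_j>\gamma_0$ by (4). Eventually $y_j\in F_R\setminus\{\bar x\}$, and compactness gives $y_j\to\bar x$. Thus $\bar w\bar x\ge1=g(\bar x)$, that is, $\bar w\in\partial g(\bar x)$.

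Let $K=\operatorname{conv}F_R$ and let $V$ be the linear span of $N(K,\bar x)$. As $-d$ lies in the relative interior of this cone, there is $\rho>0$ such that $v-d\in N(K,\bar x)$ whenever $v\in V$ and $\|v\|\le\rho$. Hence

$$v(y-\bar x)\le\frac{\|v\|}{\rho}\,d(y-\bar x)\qquad\forall v\in V,\ y\in K. \tag{12}$$

By (4), every $w\in\partial g(\bar x)$ satisfies $w-d/\gamma_0\in N(K,\bar x)$. In particular, $w-\bar w\in V$.

Given $r>0$, choose a ball $B$ as above, of diameter at most $r$, with $\bar w\in\operatorname{int}B$. Then $h_B(\bar x)=0$. For $y\in F_R\setminus\{\bar x\}$, the definition of $\mu$ and (12) give
$$h_B'(\bar x;y-\bar x)=\max\Big\{0,\ \max_{w\in\partial g(\bar x)\cap B}w(y-\bar x)\Big\}\le\Big(\mu(\bar x,\bar w)+\frac r\rho\Big)\,d(y-\bar x).$$
For large $j$ we have $w_j\in B$, so $w_jy_j-1\le h_B(y_j)$. By (7), the left-hand side of (11) is at most $\mu(\bar x,\bar w)+r/\rho$. Let $r\downarrow0$. □

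We can now prove the main result.

**Theorem 3.4:** *Let $\Omega,C\subseteq\mathbb R^n$ be closed convex sets satisfying (1). For almost every $d\in\mathcal D$, the essential solution $\bar x$ is unique and the following statements hold.*

*(a) The function $\phi$ has the right derivative*

$$\lim_{\varepsilon\downarrow0}\frac{\phi(\varepsilon)-\phi(0)}{\varepsilon}=L:=\frac1{\kappa(\bar x)}\in(0,+\infty]. \tag{13}$$

*Moreover, if $(\bar x,\bar w)$ is any cluster point of solutions of $(OC_t)$ as $t\to\gamma_0$ with $t>\gamma_0$, then*

$$L=\inf\{\,du\mid u\in T(\Omega,\bar x),\ \bar wu\ge1\,\}. \tag{14}$$

*(b) If $L<L'<+\infty$, there is $\bar\varepsilon>0$ such that*
$$|\phi(\varepsilon_1)-\phi(\varepsilon_2)|\le L'|\varepsilon_1-\varepsilon_2|\qquad\forall\varepsilon_1,\varepsilon_2\in[0,\bar\varepsilon].$$

*(c) The following are equivalent:*

- *(i) some optimal solution $x^*$ satisfies $T(\Omega,x^*)\not\subseteq T(C,x^*)$;*
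- *(ii) the problem is regular and $\phi$ is Lipschitz on some interval $[0,\bar\varepsilon]$ with $\bar\varepsilon>0$;*
- *(iii) $\phi(\varepsilon)-\gamma^*=O(\varepsilon)$ as $\varepsilon\downarrow0$;*
- *(iv) $\phi(\varepsilon_j)-\gamma^*=O(\varepsilon_j)$ along some sequence of positive $\varepsilon_j\to0$.*

**Proof:** Let $d$ be as in Proposition 3.3. Take $t_j\to\gamma_0$ with $t_j>\gamma_0$, and solutions $(y_j,w_j)$ of $(OC_{t_j})$. Pass to any subsequence along which $w_j$ converges, say to $\bar w$. Then $w_jy_j-1=\psi(t_j)>0$ and $\gamma_0<dy_j\le t_j$. Lemma 2.1(iii) and (11) give
$$\kappa(\bar x)\le\liminf_j\frac{\psi(t_j)}{t_j-\gamma_0}\le\limsup_j\frac{\psi(t_j)}{t_j-\gamma_0}\le\mu(\bar x,\bar w)\le\kappa(\bar x).$$
Hence $\psi$ has right derivative $\kappa(\bar x)$ at $\gamma_0$, and the two versions of (5) yield (13).

We also obtain $\mu(\bar x,\bar w)=\kappa(\bar x)$. This number is finite, so $u\in T(\Omega,\bar x)$ and $\bar wu>0$ imply $du>0$. Now (14) follows by homogeneity, which proves (a).

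For (b), fix $s>\gamma_0$. Along the same subsequence, Lemma 2.1 and concavity give, for large $j$,
$$D_+\psi(t_j)\ge\mu(y_j,w_j)\ge\frac{\sigma_{w_j}(s)-\sigma_{w_j}(t_j)}{s-t_j}\ \longrightarrow\ \frac{\sigma_{\bar w}(s)-\sigma_{\bar w}(\gamma_0)}{s-\gamma_0}.$$
As $s\downarrow\gamma_0$, the last quotient tends to $\mu(\bar x,\bar w)=1/L$. Since the initial sequence was arbitrary,
$$\liminf_{t\downarrow\gamma_0}D_+\psi(t)\ge1/L.$$
Thus the locally Lipschitz function $\psi$ satisfies $\psi'\ge1/L'$ almost everywhere on some interval $[\gamma_0,\bar t\,]$ with $\bar t>\gamma_0$. By (3), $\phi$ is its inverse on $[0,\psi(\bar t))$, and (b) follows.

For (c), suppose (i). Since $\gamma^*\le\gamma_0$, we have $\psi(\gamma^*)\le0$. Hence $g(x^*)=1$, $\psi(\gamma^*)=0$ and $x^*\in S(\gamma^*)$. By (6) and Lemma 2.1(iii), $D_+\psi(\gamma^*)>0$. Therefore $\gamma_0=\gamma^*$ and $L<+\infty$, and (b) gives (ii).

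Clearly (ii) implies (iii), and (iii) implies (iv). Finally, (iv) forces $\gamma_0=\gamma^*$ because $\phi$ is nondecreasing. Then $\bar x$ is optimal, and (13) gives $\kappa(\bar x)>0$. By (6), $\bar x$ satisfies (i). □

Problem (14) is a convex program. If $C$ has only one supporting hyperplane at $\bar x$, then $\bar w=\nabla g(\bar x)$, so no solution of $(OC_t)$ is needed to write it down.

## 4. Exceptional Objectives

The null set in Theorem 3.4 cannot be dropped, and in general it cannot be replaced by a set of smaller dimension.

**Example 4.1** Write $x=(z,s)\in\mathbb R^2\times\mathbb R$, let $Z$ be a nonempty closed subset of the unit circle, and set
$$C=\{\|z\|\le1\},\qquad \Omega=\{\,(z,s)\mid\|z\|\le s\le2,\ \ ez\le1\ \ \forall e\in Z\,\}.$$
Take $e\in Z$, $0<\rho<1$ and $d=(-\rho e,1)$. Feasible points satisfy $dx\ge(1-\rho)\|z\|\ge1-\rho$, and the value $1-\rho$ is attained only at $x^*=(e,1)$. Condition (2) fails, since
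$$T(\Omega,x^*)\subseteq\{(u,v)\mid eu\le0\}=T(C,x^*).$$

Suppose that $Z$ is *porous* at $e$: there is $c>0$ such that, for every small $\theta>0$, some unit vector $e'$ has angular distance at most $\theta$ from $e$ and at least $c\theta$ from $Z$. For small $\varepsilon>0$, choose $\theta=2\sqrt\varepsilon/c$ and $r=1/\cos(c\theta)\ge1+2\varepsilon$. Then $(re',r)\in\Omega\setminus(1+\varepsilon)C$, so
$$\phi(\varepsilon)\le r(1-\rho\cos\theta)=\gamma^*+O(\varepsilon).$$
The choice $Z=\{e\}$ already gives semialgebraic data for which (2) is not necessary.

Now let $Z$ consist of the angle $0$ and, for each $j\ge1$, the middle-$\frac1{j+1}$ Cantor set of the arc $[4^{-j},2\cdot4^{-j}]$. It is porous at the nonzero angles by self-similarity, and at $0$ because of the gaps between the arcs. The dimensions of these Cantor sets tend to 1, so $Z$ has Hausdorff dimension 1. Thus the equivalence in Theorem 3.4(c) fails for all the objectives $\lambda(-\rho e,1)$ with $\lambda>0$, $0<\rho<1$ and $e\in Z$. They form a set of Hausdorff dimension 3.

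For an arbitrary admissible objective, (2) can often be replaced by its average over the levels just above $\gamma_0$. The next result is an integral envelope formula in the spirit of Milgrom and Segal [12]; see [5] for related results on definable programs. The reduction in case (a) follows an idea of Pavlica and Zajíček [13], who related segments on convex surfaces in $\mathbb R^n$ to DC functions on $\mathbb R^{n-2}$.

**Theorem 4.2:** *Suppose (1) holds and either (a) $n\le4$ or (b) $\Omega$ is semialgebraic. Then, for every $d\in\mathcal D$ and every choice of points $x_t\in S(t)$,*

$$\psi(\gamma)=\int_{\gamma_0}^{\gamma}\kappa(x_t)\,dt\qquad\forall\gamma\ge\gamma_0. \tag{15}$$

*Consequently, $\phi(\varepsilon)-\phi(0)=O(\varepsilon)$ if and only if*

$$\liminf_{\tau\downarrow0}\frac1\tau\int_{\gamma_0}^{\gamma_0+\tau}\kappa(x_t)\,dt>0, \tag{16}$$

*and the reciprocal of this lower limit equals $\limsup_{\varepsilon\downarrow0}(\phi(\varepsilon)-\phi(0))/\varepsilon$.*

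**Proof:** Let $E$ be the set of values $dx$ at points $x\in\Omega$ where $N(\Omega,x)$ contains a nondegenerate segment parallel to $d$.

Suppose that $t>\gamma_0$, $t\notin E$ and $\psi$ is differentiable at $t$. Let $w\in\partial g(x_t)$. By Lemma 2.1(i), two distinct supergradients of $\sigma_w$ at $t$ would give $dx_t=t$ and $t\in E$. So $\sigma_w$ is differentiable at $t$. It touches $1+\psi$ from below there, whence $\mu(x_t,w)=\psi'(t)$. Thus $\kappa(x_t)=\psi'(t)$. In view of (5), it only remains to show that $E$ is null.

(a) After a rotation and a scaling, $dx=x_n$. Let $t=x_n\in E$, with $\{p\}\times I\subseteq N(\Omega,x)$ for a nondegenerate interval $I$. If $p=0$, then $t$ is the minimum or the maximum of $x_n$ on $\Omega$.

Otherwise, rescale the segment so that one coordinate of $p$, say the first, is $\pm1$, and write $p=(\pm1,\bar y)$. Choose rationals $a<b$ in $I$ and an integer $R\ge\|x\|$. For $c\in\{a,b\}$ define
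$$f_c(y)=\max\{\,(\pm1,y,c)\,z\mid z\in\Omega,\ \|z\|\le R\,\},\qquad y\in\mathbb R^{n-2}.$$
At $\bar y$ both maxima are attained by $x$. Hence $f_b(\bar y)-f_a(\bar y)=(b-a)t$, and $\xi=(x_2,\dots,x_{n-1})$ is a subgradient of both functions at $\bar y$.

The Moreau envelopes $\hat f_c(v)=\min_y\{f_c(y)+\|v-y\|^2/2\}$ have Lipschitz gradients. At $v=\bar y+\xi$ they have gradient $\xi$ and value $f_c(\bar y)+\|\xi\|^2/2$. Therefore $t$ is a critical value of $(\hat f_b-\hat f_a)/(b-a)$.

Only countably many such functions arise. By Bates's theorem [2], a function of at most two variables with Lipschitz gradient has a null set of critical values. So $E$ is null.

(b) The set $E$ is semialgebraic, so it is finite or contains an interval. In the latter case, semialgebraic selection and piecewise smoothness [15] give a $C^1$ curve $x(t)\in\Omega$, defined on a smaller open interval, with $dx(t)=t$ and $d\in\operatorname{span}N(\Omega,x(t))$. Both $x'(t)$ and $-x'(t)$ are tangent to $\Omega$, so $x'(t)$ is orthogonal to the normal cone and hence to $d$. This contradicts $dx'(t)=1$. □

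The bound $n\le4$ is sharp. In higher dimension, the solutions at all the levels $t\ge\gamma^*$, together with their tangent cones, need not determine the rate.

**Example 4.3** Let $n\ge5$ and let $\Sigma$ be the unit sphere of $\mathbb R^{n-1}$. For $m\ge2$, Whitney [18] constructed a $C^{m-1}$ function on $\mathbb R^m$ that is not constant on an arc of critical points. Take $m=n-2\ge3$, cut the function off away from the arc, transfer it to $\Sigma$ by a chart, and compose it with a suitable smooth map into $[0,1]$. This gives a $C^2$ function $f:\Sigma\to[0,1]$ whose critical set $Z$ satisfies $f(Z)=[0,1]$.

Since $1-ez=\|e-z\|^2/2$ on $\Sigma$, there is $M>2$ with $|f(e)-f(z)|\le M(1-ez)$ for all $z\in Z$ and $e\in\Sigma$. Write $x=(z,s)$, let $dx=s$, and set
$$\Omega=\{\,(z,s)\mid |s-1-f(e)|\le M(1-ez)\ \ \forall e\in\Sigma\,\}.$$
This set is compact and convex, has $0$ in its interior, and lies in $\{\|z\|\le1\}$. Its points with $\|z\|=1$ are exactly the points $(z,1+f(z))$ with $z\in Z$. Indeed, the choice $e=z$ determines $s$, and the remaining inequalities then hold exactly when $z$ is critical.

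Fix an integer $k\ge1$ and define
$$g(z,s)=\|z\|\big(1+\eta f(z/\|z\|)^k\big),\qquad g(0,s)=0,\qquad C=\{g\le1\}.$$
At a unit vector $z$, the Hessian in $z$ annihilates $z$ and equals $I+O(\eta)$ on $z^\perp$. Hence $g$ is convex for small $\eta>0$, and it is the gauge of $C$. We also require $\eta kM<1$.

Let $\tau\in[0,1]$ and $(re,s)\in D(1+\tau)$, with $e\in\Sigma$ and $0\le r\le1$. Then $f(e)\le\tau+M(1-r)$, and so
$$g(re,s)\le r(1+\eta\tau^k)+\eta kM(1-r)\le1+\eta\tau^k,$$
where the last inequality is strict if $r<1$. It follows that
$$S(1+\tau)=\{(z,1+\tau)\mid z\in Z,\ f(z)=\tau\},\qquad\psi(1+\tau)=\eta\tau^k.$$
Also $S(t)=S(2)$ for $t\ge2$, because $g\le(1+\eta)\|z\|$. Thus $d$ is admissible, the problem is regular with $\gamma^*=1$, and
$$\phi(\varepsilon)=1+(\varepsilon/\eta)^{1/k}\qquad(0\le\varepsilon<\eta).$$

For $t\ge1$ and $x=(z,s)\in S(t)$, the gradient $\nabla g(x)$ is a positive multiple of $(z,0)$. Hence
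$$T(\Omega,x)\subseteq\{(u,v)\mid zu\le0\}=T(g(x)C,x).$$
Neither the sets $S(t)$ nor these cones depend on $k$, yet the rate is linear only for $k=1$. In that case $\kappa$ vanishes on $S(t)$ for every $t\ge1$, so (15) fails and (16) is not necessary.

## 5. Conclusions

For fixed convex sets satisfying (1) and almost every admissible objective, the tangent cone condition of [3] is equivalent to a linear dependence of the error on the tolerance. It then gives Lipschitz continuity of $\phi$ near zero, and the sharp asymptotic constant is the value of the convex program (14). The remaining objectives are covered by the averaged condition (16) when $n\le4$ or $\Omega$ is semialgebraic, and Example 4.3 shows that some such restriction is needed.

These results identify the constant whose estimation was asked for in [3], but they answer the algorithmic question only in part. Formula (14) uses exact limiting solutions, and we give no bound on the length of the interval in Theorem 3.4(b). Estimating both from inexact solutions remains open.
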